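# The Worst-Case Price of Limited Repetition Is Set by Rare Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

One repeated type and many singleton observations suffice to recover a separated rule at the minimax rate. We determine how much this allocation can lose on other questions about the same data. A question is any finite family of worlds, each with one correct answer. Token noise is symmetric, with known quality $q=1-2\eta\le1/2$, and computation is unrestricted. For binary states, every question answered from $n$ clean types with error $\delta\in[e^{-n/8},1/16]$ can be answered from $O(n^2/(q^2\log(1/\delta)))$ singletons. This order is optimal, and it does not depend on the feature space or on the number of worlds or answers. More generally, for each repetition count, detecting a rare state is the worst question up to constants, even when types may be transient. This gives the exact exponent, falling from two to one, when each type receives $c\log n$ tokens. For binary states, constant error and $B\gtrsim q^{-2}$, any adaptive design with $B$ tokens can be replaced by $O(B^2)$ singletons. A balanced, approximately equidistant rule class shows that the square is necessary.

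## 1 Introduction

A dataset is often collected for one question and later used for another. Data gathered to identify a rule may be used to ask whether the rule has exceptions, which family it belongs to, or whether some of its apparent exceptions are noise. An allocation of observations should therefore be judged partly by its performance on questions for which it was not chosen.

*Statistical Limits of Learning Rules from Exceptions* (Anonymous, 2027) studies allocation when each type can be observed through several noisy tokens. Its task is to separate transient noise, persistent exceptions and a reusable rule, and to recover the rule. One heavily repeated type followed by singletons is rate-optimal. When all types receive the same count and the candidate rule is known, the best count has order $q^{-2}$. We ask how far these two allocations can be improved when the question is arbitrary.

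It is not clear that the improvement is even polynomially bounded. Repetition can reveal the states of $n$ types, and a decision may depend on all of them jointly. Debiasing a product of $n$ noisy labels multiplies its second moment by $q^{-2n}$. Learning the rule first gives no uniform bound either, since the rule class can be arbitrarily large.

Our first result reduces this problem to two hypotheses. For any channel on a fixed finite state set, the worst-case cost of replacing $n$ clean types is attained, up to constants, by a test between two distributions with no features. In the token model, this test asks whether one state is absent or merely rare. For singletons and binary states the cost is
$$\Theta\left(\frac{n^2}{q^2\log(1/\delta)}\right),\qquad q\le\tfrac12,\quad e^{-n/8}\le\delta\le\tfrac1{16}.$$

Our second result describes intermediate repetition. At fixed noise and confidence, $c\log n$ tokens per type give a worst-case cost of $n^{1+\gamma(c)+o(1)}$ types, for an explicit function $\gamma$. Near-linear cost begins at a sharp threshold of order $q^{-2}\log n$ tokens per type.

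Our third result compares token budgets at constant error. It gives a class satisfying the assumptions of the source paper's minimax theorem, together with a yes/no question. Both allocations need the order of the full rule-recovery budget to answer it, while adaptive repetition needs only the square root of that budget. For $B\gtrsim q^{-2}$, no question about a rule has a larger gap.

**Roadmap.**

- Section 3 defines questions and their replacement cost.
- Section 4 identifies the worst question.
- Sections 5 and 6 treat balanced and adaptive repetition.
- The appendix proves all statements.

## 2 Related Work

Whether to relabel an item has been studied for particular tasks. These include training from crowd labels (Sheng et al., 2008; Khetan et al., 2018) and comparing two classifiers, where single labels beat majority votes at large budgets (Dorner and Hardt, 2024). General guarantees under classification noise depend on the size of the class (Angluin and Laird, 1988) or require a statistical-query algorithm (Kearns, 1998). We know of no earlier bound, polynomial in the clean sample size alone, that covers every question.

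The closest method is the less-noisy comparison of channels (Körner and Marton, 1977). It has a $\chi^2$ characterization (Makur and Polyanskiy, 2018), and its tensorization transfers bounds between inference problems (Polyanskiy and Wu, 2020). Lemma 2 below is a Poissonized, squared-error form of that argument. It cannot start from clean labels, whose Fisher information is unbounded. We first make the clean estimator robust, using the observation of Thakurta and Smith (2013) that stability under subsampling implies stability under a few changes.

For two simple hypotheses, the quadratic effect of noise is familiar, for example from local privacy (Pensia et al., 2023). Two-point moduli also govern linear functionals over convex models (Donoho and Liu, 1991). Our upper bounds need no convexity and allow arbitrary composite alternatives. The curves in Section 5 are sparse-mixture detection boundaries of the kind found by Ingster (1997), Donoho and Jin (2004), and Cai and Wu (2014). Our contribution there is that they bound every other question. The adaptive example is related to computing OR with noisy queries (Feige et al., 1994).

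## 3 Problem Formulation

### 3.1 Types, tokens, and worlds

A type is a pair $(X,Z)$, with an observed feature $X$ in an arbitrary measurable space and a hidden state $Z$ in a finite set $S$. A *world* is a distribution of $(X,Z)$. Types are drawn from it independently.

In the token model, $S$ is $S_2=\{-1,+1\}$ or $S_3=\{-1,0,+1\}$. Given a type, its tokens are independent signs with mean $qZ$. Throughout, $q=1-2\eta$ is known and $0<q\le1/2$.

The transient world $\mathsf N$ of the source paper has $Z=0$. Its exception world $\mathsf E$ has a uniform sign $Z$ independent of $X$, and its rule world $\mathsf R_g$ has $Z=g(X)$. Worlds on $S_3$ include all populations that mix these behaviors.

### 3.2 Questions and designs

A *question* is a finite family of worlds on a common feature space, with one correct answer assigned to each. Different worlds may share an answer. A possibly randomized estimator *answers it with error $\delta$* if it is correct with probability at least $1-\delta$ in every world.

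A *fixed design* chooses the number of tokens for each type in advance. An *adaptive design* uses all features and tokens seen so far to choose its next token, from either an old type or a new one. Every acquired type costs at least one token, and the budget must hold on every run. A *probe* is a type whose state is revealed exactly.

### 3.3 Replacement cost

A channel $W$ assigns to each state $s$ a distribution $W_s$ on a finite set. Observing a type through $W$ reveals $X$ and a draw from $W_Z$. A *clean* observation reveals $(X,Z)$. We write $W^{(r)}$ for the channel that returns $r$ tokens.

Let $T^\star(W,n,\delta)$ be the least $T$ with the following property: every question answered with error $\delta$ from $n$ clean types can be answered with error $\delta$ from $T$ types observed through $W$. We set $T^\star=\infty$ if there is no such $T$.

Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. We abbreviate
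$$k=|S|,\qquad \ell=\log(1/\delta),\qquad t=\ell/n .$$

## 4 The Worst Question

Write $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Minimizing over distributions $\pi,\pi'$ on $S$, define
$$\omega_W(t)=\min\{h^2(\pi W,\pi'W):h^2(\pi,\pi')\ge t\}.$$

**Theorem 1 (Two hypotheses determine the replacement cost).** *Let $W$ be any channel on $k\ge2$ states. If $\delta\le1/16$ and $t\le1/(4k)$, then*
$$\frac{\ell}{8\,\omega_W(t)}\le T^\star(W,n,\delta)\le\frac{Ck\ell}{\omega_W(t)}$$
*for an absolute constant $C$.*

An individual question can be much harder than any pair of its worlds. The theorem shows that this additional difficulty is already paid for in the clean sample size.

The proof first makes the clean estimator tolerate a fraction of order $t$ of randomized states. This randomization keeps every predictive distribution away from the boundary of the simplex. There, an observation through $W$ retains a fraction at least of order $\omega_W(t)/(kt)$ of the local information. An interpolation between the two sources turns this local comparison into a comparison of risks.

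To identify the worst pair, let $u_{-s}$ be uniform on $S\setminus\{s\}$, and let $e_s$ be the point mass at $s$. The *rare-state question* for $s$ has no features and asks whether
$$Z\sim u_{-s}\qquad\text{or}\qquad Z\sim(1-2t)u_{-s}+2t\,e_s .$$
Put $Q_s=u_{-s}W$ and
$$J_s(t)=\sum_y\frac{(W_s(y)-Q_s(y))^2}{(1-t)Q_s(y)+tW_s(y)}.$$

**Theorem 2 (Rare states are the worst case).** *Under the assumptions of Theorem 1, suppose that $k=2$, or that $S=S_3$ and $W=W^{(r)}$. Then*
$$T^\star(W,n,\delta)\asymp\frac{n^2}{\ell\,\min_sJ_s(t)}.$$
*Each rare-state question is answered with error $\delta$ from $n$ clean types, and one of them requires this order of types through $W$.*

## 5 Balanced Repetition

We first evaluate Theorem 2 up to the scale $r=q^{-2}$.

**Corollary 1 (Quadratic law).** *Under the assumptions of Theorem 1, if $rq^2\le1$, then*
$$T^\star(W^{(r)},n,\delta)\asymp
\begin{cases}
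\dfrac{n^2}{\ell\,rq^2},&S=S_2,\\[2ex]
\dfrac{n^2}{\ell\,r^2q^4},&S=S_3,\ r\ge2.
\end{cases}$$
*For $S=S_3$ and $r=1$, the cost is infinite.*

The infinite case is the singleton obstruction noted in the source paper. Two tokens per type remove it for every question at once.

The binary case also applies to property testing. On a finite domain with a fixed input distribution, any tester that uses $n$ random labeled examples at constant error has a counterpart that uses $O(n^2/q^2)$ examples with classification noise.

Repetition beyond $q^{-2}$ continues to help. Define
$$\psi_2(\sigma)=\log\left(\frac{(1-\eta)^{1+\sigma}}{\eta^\sigma}+\frac{\eta^{1+\sigma}}{(1-\eta)^\sigma}\right),\qquad
\psi_3(\sigma)=\log\frac{(1+q)^{1+\sigma}+(1-q)^{1+\sigma}}2 .$$

**Corollary 2 (Exact exponent).** *Fix $q$, $\delta\le1/16$ and $c>0$, and let $r=\lceil c\log n\rceil$. On $S_k$, as $n\to\infty$,*
$$T^\star(W^{(r)},n,\delta)=n^{1+\gamma_k(c)+o(1)},$$
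*where*
$$\gamma_2(c)=\max_{0\le\sigma\le1}\{\sigma-c\psi_2(\sigma)\},$$
$$\gamma_3(c)=\max\left\{\max_{0\le\sigma\le1}\{\sigma-c\psi_3(\sigma)\},\ 1+\frac c2\log(1-q^2)\right\}.$$
*Moreover, $\gamma_2(c)=0$ exactly when $c\ge1/\big(q\log\frac{1+q}{1-q}\big)$, and $\gamma_3(c)=0$ exactly when $c\ge1/I(q)$, where*
$$I(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q).$$

The two terms in $\gamma_3$ come from different questions. The first asks whether a few persistent types hide among transient ones. The second asks whether a few transient types hide among persistent exceptions. The threshold involves the same constant $I(q)$ that governs rule promotion in the source paper.

## 6 Adaptive Repetition

We now charge both designs for their tokens.

**Theorem 3 (Largest gain over the two allocations).** *There are absolute constants $b_0,c,C>0$ such that the following hold at error $1/16$ whenever $b=Bq^2\ge b_0$.*

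*(a) Suppose an adaptive design answers a question with $B$ tokens. On $S_2$, $CB^2$ singletons answer it. On $S_2$ or $S_3$, so does a balanced design with $r=\lceil q^{-2}\rceil$ and at most $CB^2$ tokens.*

*(b) There is a class $\mathcal G$ of at least four balanced rules, with pairwise disagreement probabilities in $[\alpha,2\alpha]$ and*
$$\frac{\log|\mathcal G|}{\alpha q^2}\asymp B^2,$$
*and a rule $g_0\in\mathcal G$, such that an adaptive design with $B$ tokens answers whether $g=g_0$. This cannot be done by a fixed design consisting of at most $cB$ probes and at most $cB^2$ further tokens, with at most $\lceil q^{-2}\rceil$ of those tokens on any type.*

*(c) Among questions on $S_2$ answered by a fixed design with $B$ tokens, the worst-case number of singletons has order*
$$\frac{q^2B^2}{\log^2(q^2B)}.$$

The quantity displayed in (b) is the source paper's minimax budget for recovering $g$, which remains optimal for that task. Under its two allocations, one bit about the rule costs as much as the entire rule. The adaptive design obtains that bit more cheaply by staying with any relevant type whose tokens keep contradicting $g_0$.

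Part (c) shows that a nearly quadratic gap in $B$ remains without adaptivity. Every world in this example is persistent, so the repetition is used entirely to learn about structure.

## 7 Discussion

After order $q^{-2}$ tokens, a state is known with constant confidence. That suffices for recovering a separated rule. It does not suffice when the evidence consists of a few unusual types, since they are then outnumbered by misread ordinary types. Theorem 2 shows that no other mechanism creates a larger worst-case need for repetition.

The upper bounds use a minimax argument and do not give efficient algorithms. They require a known channel. They also require an answer determined by the world: no number of singletons reliably reveals the state of the first sampled type under $\mathsf E$. We do not know whether the factor $k$ in Theorem 1 is necessary.

## 8 Conclusion

In the ranges above, omitting repetition on binary states costs at most a square, and this loss occurs within the source paper's own rule classes. With or without transient types, the worst-case value of each repetition count is determined, up to constants, by its ability to detect a rare state.

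## A Proof Preliminaries

For $\delta\le1/16$, a plurality vote over $4j$ independent runs reduces error $\delta$ to at most $2^{4j}\delta^{2j}\le\delta^j$. A Poisson variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, and above $2\mu$ with probability at most $e^{-\mu/3}$.

Call $(\pi,v)$ *admissible* if $\pi$ is a distribution on $S$, $\sum_sv_s=0$, and $v$ vanishes wherever $\pi$ does. With $0/0=0$, define
$$F^W_\pi(v)=\sum_y\frac{(vW)(y)^2}{(\pi W)(y)},\qquad F_\pi(v)=\sum_s\frac{v_s^2}{\pi_s}.$$
Since $x/2\le1-\sqrt{1-x}\le x$ on $[0,1]$, whenever $\pi\pm v$ are distributions,
$$\tfrac12F^W_\pi(v)\le h^2\big((\pi+v)W,(\pi-v)W\big)\le F^W_\pi(v).\tag{1}$$

Let $u$ be uniform on $S$. Let $V_\varepsilon$ be the channel that reports the state, except that with probability $\varepsilon$ it reports an independent draw from $u$.

**Lemma 1 (Robustness).** *Suppose $n$ clean types answer a question with error $\delta\le1/16$, where $\ell\le n$. Then $m=96n$ types observed through $V_\varepsilon$, with $\varepsilon=t/6000$, answer it with error $3\delta^3$.*

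*Proof.* Voting gives an estimator on $24n$ clean types with error $\delta^6$. Given $m$ types, retain each independently with probability $1/2$ and apply this estimator to the first $24n$ retained types. If too few are retained, return a fixed answer. By Hoeffding's inequality this happens with probability at most $e^{-12n}$, so the procedure has error at most $2\delta^6$.

Call a list of $m$ types *decisive for $a$* if the procedure, run on that list, returns $a$ with probability at least $1-\delta^3$. By Markov's inequality, the true list is decisive for the correct answer with probability at least $1-2\delta^3$.

Suppose two decisive lists differ in at most $2\ell$ positions. Run the procedure on both with the same randomness. With probability at least $2^{-2\ell}\ge\delta^2>2\delta^3$, all differing positions are discarded and the outputs coincide. The lists are therefore decisive for the same answer.

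Given the observations through $V_\varepsilon$, search for a decisive list obtained by changing at most $\ell$ states. Return its answer, or an arbitrary answer if none exists. This is correct whenever the true list is decisive and the channel changed at most $\ell$ states. Since $m\varepsilon\le e^{-4}\ell$, the latter condition fails with probability at most $(em\varepsilon/\ell)^\ell\le\delta^3$. □

**Lemma 2 (Transfer).** *Let $W$ and finitely many $V^j$ be channels on $S$. Suppose $0<\lambda_j\le1$ and*
$$F^W_\pi(v)\ge\lambda_jF^{V^j}_\pi(v)$$
*for all admissible $(\pi,v)$. Suppose a question is answered with error $\zeta>0$ from independent batches, where batch $j$ contains $\operatorname{Poisson}(\mu_j)$ types observed through $V^j$. Then any $T\ge2\sum_j\mu_j/\lambda_j$ types observed through $W$ answer it with error $3\zeta+e^{-T/6}$.*

*Proof.* Fix a prior on the world $\theta$. Encode its answer by a standard basis vector $U(\theta)$. For data $D$, set
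$$R(D)=E\|U-E[U\mid D]\|^2=E\Big[1-\sum_aP(a\mid D)^2\Big].$$
The Bayes error is at most $R(D)$. Conversely, an estimator with error $\zeta$ shows that $R(D)\le2\zeta$.

We replace one batch, with parameters $V,\lambda,\mu$, and keep the other batches as side data. Let $D_{i,l}$ consist of the side data, $i$ types through $V$, and $l$ types through $W$. Put $R_{i,l}=R(D_{i,l})$.

Add one type by revealing its feature $X$ first. This lowers $R$ by an amount $G\ge0$ that does not depend on the channel. Given $(D_{i,l},X)$, let $p_\theta$ be the posterior, $\bar U$ the posterior mean of $U$, and $\pi_\theta$ the conditional law of the new state in world $\theta$. Define
$$\pi=\sum_\theta p_\theta\pi_\theta,\qquad v^a=\sum_\theta p_\theta\big(U_a(\theta)-\bar U_a\big)\pi_\theta .$$
Each $(\pi,v^a)$ is admissible. By Bayes' rule, an output $y$ of $W$ changes $\bar U_a$ by $(v^aW)(y)/(\pi W)(y)$. Orthogonality of conditional expectations gives
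$$R_{i,l}-R_{i,l+1}=G+E\sum_aF^W_\pi(v^a).$$
The corresponding identity holds for $V$. Because $\lambda\le1$,
$$R_{i,l}-R_{i,l+1}\ge\lambda\,(R_{i,l}-R_{i+1,l}).$$

Let $\Phi(x,y)$ be the mean of $R_{i,l}$ for independent Poisson counts with means $x$ and $y$. Its partial derivatives are the expected forward differences, so $\partial_y\Phi\le\lambda\,\partial_x\Phi$. Thus $\Phi(\mu-\lambda y,y)$ is nonincreasing in $y$, and
$$\Phi(0,\mu/\lambda)\le\Phi(\mu,0).$$

Replace all batches in turn. The result is a Poisson sample through $W$, with mean size at most $T/2$ and Bayes error at most $2\zeta$. A sample of size $T$ simulates it except with probability $e^{-T/6}$.

This bounds the Bayes error for every prior. There are finitely many worlds, and the risk vectors of randomized estimators form a bounded convex set. The minimax theorem therefore gives estimators with worst-case error arbitrarily close to, or below, $2\zeta+e^{-T/6}$. □

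## B Proof of Theorem 1

Write $\omega=\omega_W(t)$. Data processing gives $\omega\le t$.

We begin with the lower bound. Take $\pi,\pi'$ with $h^2(\pi,\pi')\ge t$ and $H:=h^2(\pi W,\pi'W)\le1/2$. On $n$ clean types, the likelihood-ratio test has error at most $(1-t)^n\le\delta$. On $T$ types through $W$, Le Cam's inequality shows that every test has error at least
$$\tfrac14(1-H)^{2T}\ge\tfrac14e^{-4TH}.$$
Since $\ell-\log4\ge\ell/2$, error $\delta$ requires
$$T\ge\frac{\ell}{8H}.\tag{2}$$
Choosing a minimizing pair proves the lower bound.

For the upper bound, assume $\omega>0$. Fix an admissible $(\pi,v)$ with $v\ne0$, and put
$$\widetilde\pi=(1-2kt)\pi+2kt\,u .$$
Every coordinate of $\widetilde\pi$ is at least $2t$. Rescale $v$ so that $F_{\widetilde\pi}(v)=2t$. Then $v_s^2\le2t\widetilde\pi_s\le\widetilde\pi_s^2$, so $\widetilde\pi\pm v$ are distributions. By (1) for the identity channel, their value of $h^2$ is at least $t$. Applying (1) to $W$ gives
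$$F^W_{\widetilde\pi}(v)\ge\omega=\frac{\omega}{2t}F_{\widetilde\pi}(v).$$

Let $\varepsilon=t/6000$. Coordinatewise,
$$\frac\pi2\le\widetilde\pi\le\frac{2kt}{\varepsilon}\,\pi V_\varepsilon,$$
and $vV_\varepsilon=(1-\varepsilon)v$. Consequently,
$$F^W_\pi(v)\ge\tfrac12F^W_{\widetilde\pi}(v)\ge\frac{\omega}{4t}F_{\widetilde\pi}(v)\ge\lambda F^{V_\varepsilon}_\pi(v),\qquad \lambda=\frac{\omega}{48000\,kt}\le1 .$$
By homogeneity, this holds for every admissible pair.

By Lemma 1, a $\operatorname{Poisson}(192n)$ sample through $V_\varepsilon$ answers the question with error $3\delta^3+e^{-24n}\le4\delta^3$. Apply Lemma 2 with
$$T=\lceil384n/\lambda\rceil\lesssim k\ell/\omega .$$
The resulting error is at most $13\delta^3\le\delta$. □

## C Proof of Theorem 2 and Its Corollaries

Put
$$\rho=\min\{1,rq^2\},\qquad \chi=\frac{4q^2}{1-q^2}\le\frac{16q^2}3,\qquad \chi_r=(1+\chi)^r-1\le r\chi e^{r\chi}.$$
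The $\chi^2$ divergence between $r$ tokens of state $+1$ and $r$ tokens of state $-1$ equals $\chi_r$ in either direction.

**Lemma 3 (Token estimates).** *Let $W=W^{(r)}$, and let $(\pi,v)$ be admissible.*

*(i) On $S_2$, $\ 2\rho\,v_{+1}^2\le F^W_\pi(v)\le\chi_rv_{+1}^2$.*

*(ii) On $S_3$ with $r\ge2$, $\ F^W_\pi(v)\gtrsim\rho^2\|v\|_2^2$.*

*(iii) On $S_3$ with $r\ge2$, $rq^2\le1$ and $t\le1/2$, $\ J_0(t)\le4\rho^2$.*

*Proof.* For tokens $Y_1,\dots,Y_r$, define
$$A_1=\frac1{rq}\sum_iY_i,\qquad A_2=\frac1{\binom r2q^2}\sum_{i<j}Y_iY_j\quad(r\ge2).$$
In state $z$, these have means $z$ and $z^2$. Grouping terms by their number of shared indices gives
$$E_zA_1^2\le1+\frac1{rq^2}\le\frac2\rho,\qquad E_zA_2^2\le1+\frac4{rq^2}+\frac4{r^2q^4}\le\frac9{\rho^2}.$$
By Cauchy–Schwarz,
$$\Big(\sum_zv_zz^j\Big)^2\le F^W_\pi(v)\max_zE_zA_j^2 .$$
The case $j=1$ gives the lower bound in (i). On $S_3$, the two sums are $v_{+1}-v_{-1}$ and $v_{+1}+v_{-1}=-v_0$, which proves (ii). For the upper bound in (i), the expression for $F^W_\pi(v)$ is convex in $\pi$ and equals $\chi_rv_{+1}^2$ at both endpoints.

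For (iii), the arithmetic–geometric mean inequality gives
$$\frac{Q_0}{W_0}=\frac12\Big[\prod_i(1+qY_i)+\prod_i(1-qY_i)\Big]\ge(1-q^2)^{r/2}.\tag{3}$$
The right side is at least $1/2$ in the stated range. Using the second-moment calculation of Anonymous (2027),
$$J_0(t)\le4\chi^2(Q_0\|W_0)=4\left[\frac{(1+q^2)^r+(1-q^2)^r}2-1\right]\le4(\cosh\rho-1)\le4\rho^2 .\qquad\square$$

*Proof of Theorem 2.* The two laws in the rare-state question have $h^2=1-\sqrt{1-2t}\in[t,2t]$. By (1), their images under $W$ have $h^2\le t^2J_s(t)$. Thus $n$ clean types suffice, while (2) requires at least $n^2/(8\ell J_s(t))$ types through $W$.

By Theorem 1, it remains to prove $\omega_W(t)\gtrsim t^2\min_sJ_s(t)$. Write a minimizing pair as $\pi\pm v$. By (1), $F_\pi(v)\ge t$, so some state $s$ with $\pi_s>0$ has
$$v_s^2\ge t\pi_s/3 .$$
Since $|v_s|\le\pi_s$, also $\pi_s\ge t/3$.

Put $M_s=(1-t)Q_s+tW_s$ and $\|f\|_s^2=\sum_yf(y)^2/M_s(y)$. Since $t\le1/8$,
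$$\pi W\le\pi_sW_s+2Q_s\le\frac{7\pi_s}{t}M_s .$$
Therefore (1) gives
$$\omega_W(t)\ge\frac{t}{14\pi_s}\|vW\|_s^2\ge\frac{t^2}{42}\cdot\frac{\|vW\|_s^2}{v_s^2}.$$
We must show that the last ratio is $\gtrsim\min_zJ_z(t)$.

If $k=2$, then $vW=v_s(W_s-Q_s)$, and the ratio equals $J_s(t)$.

Now let $S=S_3$. If $r=1$, then $J_0(t)=0$ and there is nothing to prove. For $r\ge2$, the distribution $M_s$ is a mixture of all three rows of $W$, so Lemma 3(ii) gives $\|vW\|_s\gtrsim\rho\|v\|_2$. If $rq^2\le1$, Lemma 3(iii) finishes the proof.

If $rq^2>1$, let $s',s''$ be the other states. With $x=(v_{s'}-v_{s''})/2$,
$$vW=v_s(W_s-Q_s)+x(W_{s'}-W_{s''}).$$
We have $\|W_{s'}-W_{s''}\|_s^2\le4/(1-t)\le5$ and $|x|\le\|v\|_2\lesssim\|vW\|_s$. Hence
$$|v_s|\sqrt{J_s(t)}\le\|vW\|_s+\sqrt5\,|x|\lesssim\|vW\|_s .\qquad\square$$

*Proof of Corollary 1.* We have $J_s(t)=F^W_\pi(e_s-u_{-s})$ at $\pi=(1-t)u_{-s}+te_s$. Lemma 3 therefore gives $\min_sJ_s(t)\asymp rq^2$ on $S_2$, and $\min_sJ_s(t)\asymp r^2q^4$ on $S_3$ with $r\ge2$. On $S_3$ with $r=1$, $J_0(t)=0$. Apply Theorem 2. □

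*Proof of Corollary 2.* Constants in this proof may depend on $q,\delta,c$. Define
$$K_s=E_{W_s}\min\{W_s/Q_s,\ n\}.$$
Since $t\asymp1/n$, we have $K_s\asymp\|W_s\|_s^2$. The quantities $\sqrt{J_s(t)}$ and $\|W_s\|_s$ differ by at most $\|Q_s\|_s\le\sqrt2$. Both are bounded below by positive constants, by Lemma 3 and Cauchy–Schwarz respectively. Thus $J_s(t)\asymp K_s$, and
$$T^\star\asymp n^2/\min_sK_s .$$

Let $w,w'$ be positive one-token laws, let $\Lambda=\prod_iw(Y_i)/w'(Y_i)$, and put $f(p)=E_p\log(w/w')$. There are $r+1$ possible empirical distributions $p$, each with probability $e^{-rD(p\|w)+O(\log r)}$ under $w$. It follows that
$$\frac{\log E_w\min\{\Lambda,n\}}{\log n}\longrightarrow\max_p\min_{0\le\sigma\le1}\big\{-cD(p\|w)+c\sigma f(p)+1-\sigma\big\}.$$
The expression is concave in $p$ and affine in $\sigma$. Exchanging the extrema and applying the Gibbs variational formula gives
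$$1-\max_{0\le\sigma\le1}\Big\{\sigma-c\log\sum_yw(y)^{1+\sigma}w'(y)^{-\sigma}\Big\}.\tag{4}$$
Taking the laws of states $+1$ and $-1$ proves the formula for $\gamma_2$.

On $S_3$, we have $Q_{+1}\ge W_0/2$ everywhere, and $Q_{+1}\le W_0$ when at least half the tokens are positive. Take $w,w'$ to be the laws of states $+1$ and $0$. The maximum over $p$ above is attained with $p(+1)\ge(1+q)/2$, since both $-D(p\|w)$ and $f(p)$ increase up to that point. Hence (4) gives the exponent of $K_{+1}$, with $\psi_3$ as the logarithmic term. By symmetry, $K_{-1}=K_{+1}$.

For state $0$, inequality (3) is tight up to a constant when the two token counts differ by at most one. That event has $W_0$-probability at least $1/(r+1)$. Therefore
$$K_0=n^{o(1)}\min\{n,(1-q^2)^{-r/2}\},$$
which completes the formula for $\gamma_3$.

Finally, each $\psi_k$ is convex and vanishes at zero. Its maximum term is zero exactly when $c\psi_k'(0)\ge1$. Here $\psi_2'(0)=q\log\frac{1+q}{1-q}$ and $\psi_3'(0)=I(q)$. The remaining term of $\gamma_3$ is nonpositive when $cI(q)\ge1$, because
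$$I(q)=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}\le-\tfrac12\log(1-q^2).\qquad\square$$

## D Proof of Theorem 3

Throughout, $\delta=1/16$ and $b_0$ is sufficiently large. Every output of $V_\varepsilon$ has probability at least $\varepsilon/k$, so
$$F^{V_\varepsilon}_\pi(v)\le\frac k\varepsilon\|v\|_2^2.\tag{5}$$

*Proof of (a).* Voting gives a design with $12B$ tokens and error $\delta^3$. Given $12B$ types observed through $V_\varepsilon$, simulate this design by generating tokens from the reported states.

To compare the true and simulated transcripts, condition on all true types and on the design's randomness. Let $\Lambda_{i,s}$ be the likelihood ratio of the tokens requested from type $i$, under state $s$ relative to its true state. The design's choices are functions of the past. The likelihood ratio of the simulated transcript to the true one is therefore
$$\prod_i\Big(1-\varepsilon+\frac\varepsilon k\sum_s\Lambda_{i,s}\Big).$$
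By concavity of the logarithm, its negative logarithm is at most $(\varepsilon/k)\sum_s\sum_i(-\log\Lambda_{i,s})$.

For each $s$, the inner sum consists of at most $12B$ token increments. Under the true law, the conditional mean of each increment is a one-token KL divergence, which is at most $\chi$. Hence
$$D(\text{true}\,\|\,\text{simulated})\le12B\varepsilon\chi\le64b\varepsilon .$$
Set $\varepsilon=\delta^6/(32b)$. Pinsker's inequality bounds the total variation distance by $\delta^3$. A $\operatorname{Poisson}(24B)$ sample through $V_\varepsilon$ thus answers the question with error $3\delta^3$.

For singletons on $S_2$, Lemma 3(i) and (5) allow $\lambda\asymp\varepsilon q^2$ in Lemma 2. This gives $O(B/(\varepsilon q^2))=O(B^2)$ singletons.

For $r=\lceil q^{-2}\rceil$, Lemma 3 and (5) allow $\lambda\asymp\varepsilon$. This gives $O(Bb)$ types and $O(B^2)$ tokens. In both cases the error is at most $10\delta^3\le\delta$. □

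*The rule class for (b) and (c).* Given an integer $m$ and $a\in(0,1]$, put $\alpha=6/m$ and $p=\alpha/a$. Our choices will ensure $p\le1/2$. Let $M=\lceil4e^{1/(4p)}\rceil$.

The feature has independent coordinates: a uniform sign $X_0$, a bit $A\sim\operatorname{Ber}(a)$, and bits $E_1,\dots,E_M\sim\operatorname{Ber}(p)$. Define
$$g_0=X_0,\qquad g_j=X_0(1-2AE_j)\quad(1\le j\le M).$$
All these rules are balanced. Their disagreement probabilities are $\alpha$ or $2\alpha(1-p)$, and
$$\frac{\log|\mathcal G|}{\alpha q^2}\asymp\frac{a}{\alpha^2q^2}.\tag{6}$$

Consider fixed counts $r_i\le\lceil q^{-2}\rceil$, and put $H=\sum_i\chi_{r_i}\lesssim q^2\sum_ir_i$. For a type with $r_i$ tokens, let $L_j$ be the likelihood ratio of $\mathsf R_{g_j}$ to $\mathsf R_{g_0}$. Conditioning on its feature gives
$$E_0L_jL_l=1+\chi_{r_i}P(AE_j=AE_l=1).$$
The probability is $\alpha$ for $j=l$, and $\alpha^2/a$ otherwise. For the uniform mixture $\bar P$ of the $M$ alternatives, independence across types yields
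$$1+\chi^2(\bar P\|P_0)\le e^{H\alpha^2/a}+\frac{e^{H\alpha}}M .$$
If $H\le a/(4\alpha^2)$, the right side is at most $e^{1/4}+1/4<2$. The total variation distance is then at most $1/2$.

Now add at most $m/24$ probes. Under each alternative, they all agree with $g_0$ except with probability at most $1/4$. Coupling their features with those under $g_0$ shows that the total variation distance remains at most $3/4$. Error $1/16$ would require distance at least $7/8$. Thus any successful design of this form has
$$\sum_ir_i\gtrsim\frac{a}{\alpha^2q^2}.\tag{7}$$

*Proof of (b).* Take $m=\lfloor B/32\rfloor$ and $a=q^2$. Then $p\le1/2$, and (6) and (7) both have order $B^2$.

The adaptive design processes $m$ types in order. It dismisses a type with $A=0$ after one token. For a type with $A=1$, it continues until the running sum of $Yg_0(X)$ reaches $d=\lceil1/(2q)\rceil$, and then dismisses it. It answers $g=g_0$ exactly when all $m$ types are dismissed within $B$ tokens.

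Under $g_0$, the walk has drift $q$ and expected hitting time $d/q\le q^{-2}$. Without the budget cutoff, the expected total cost is at most $m(1+aq^{-2})=2m$. Markov's inequality bounds the error by $1/16$.

Under $g_j$, each type disagrees with $g_0$ with probability $\alpha$. Such a type has $A=1$ and drift $-q$. It is ever dismissed with probability
$$\left(\frac{1-q}{1+q}\right)^d\le e^{-1}.$$
The error is therefore at most $\exp(-m\alpha(1-e^{-1}))<1/16$. □

*Proof of (c).* For the lower bound, take $a=1$ and $m=\lfloor b/(3\log b)\rfloor$. Give each of $m$ types $\lfloor B/m\rfloor$ tokens. By Hoeffding's inequality, majority votes recover all their states except with probability $O(mb^{-3/2})$.

Answer $g=g_0$ if every recovered state agrees with $g_0$. Under an alternative, no exception is sampled with probability at most $e^{-6}$. The total error is below $1/16$ for large $b_0$. By (7), singletons require
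$$\Omega(m^2/q^2)=\Omega(Bb/\log^2b)$$
tokens.

For the upper bound, repeat the given fixed design twelve times and round each count up to a power of two. The resulting design has error $\delta^3$ and at most $24B$ tokens. Set $r_0=(\log b)/(11q^2)$, so that $e^{r_0\chi}\le\sqrt b$.

At most $K=\lceil264b/\log b\rceil$ types have count above $r_0$. Simulate their tokens from observations through $V_\varepsilon$, with $\varepsilon=\delta^3/K$. This adds at most $\delta^3$ to the error. A Poisson batch of mean $2K$ supplies these observations except with probability $\delta^3$. By (5) and Lemma 3(i), this batch contributes $O(K^2/q^2)$ to the singleton count in Lemma 2.

For the remaining types, let $n_j$ have count $2^j$, where $0\le j\le j_0=\lfloor\log_2r_0\rfloor$. Use Poisson batches through $W^{(2^j)}$ with means
$$\mu_j=2n_j+80(j_0-j+1).$$
The probability that any is too small is at most $\sum_{i\ge1}e^{-10i}<\delta^3$. Since $\chi_{2^j}\lesssim2^jq^2\sqrt b$, Lemma 3(i) allows $1/\lambda_j\asymp2^j\sqrt b$. These batches contribute
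$$O\Big(\sqrt b\sum_j2^j\mu_j\Big)=O\big(\sqrt b\,(B+r_0)\big)=O(B\sqrt b).$$

Together, the batches answer the question with error $4\delta^3$. Lemma 2 gives error at most $13\delta^3\le\delta$ from
$$O\left(\frac{K^2}{q^2}+B\sqrt b\right)=O\left(\frac{Bb}{\log^2b}\right)$$
singletons. □
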